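\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[a4paper,left=2.5cm,right=2.5cm,top=3.5cm,bottom=3.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\fix}{Fix}
\DeclareMathOperator{\id}{Id}

\begin{document}

\title{A Short Convergence Proof for Outer Approximation Methods\\
for Variational Inequalities with Split Convex Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cegielski, Gibali, Reich and Zalas proved that three outer approximation methods
converge in norm to the solution of a strongly monotone, Lipschitz continuous
variational inequality whose constraints form a multiple-set split convex
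feasibility problem. We give a short, self-contained proof of their theorem under
its original hypotheses. A single inner product bounds all the residuals of an
iteration and, up to a vanishing error, is itself controlled by the decrease of the
squared distance to the feasible set. Asymptotic feasibility follows on passing to a
subsequence along which this distance tends to its upper limit. Neither the
convergence theory of the hybrid steepest descent method nor the calculus of strongly
quasi-nonexpansive operators is needed.

\smallskip
\noindent\textbf{Keywords:} Landweber transform, outer approximation, split convex
feasibility problem, variational inequality.

\smallskip
\noindent\textbf{AMS Subject Classification:} 47H09, 47J20, 47J25, 65K15.
\end{abstract}

\section{Introduction}

Let $A\colon\mathcal H_1\to\mathcal H_2$ be a nonzero bounded linear operator between
real Hilbert spaces. Given closed convex sets $C_i\subseteq\mathcal H_1$,
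$i\in I:=\{1,\ldots,m\}$, and $Q_j\subseteq\mathcal H_2$, $j\in J:=\{1,\ldots,n\}$, put
\begin{equation}\label{eq:S}
C:=\bigcap_{i\in I}C_i,\qquad Q:=\bigcap_{j\in J}Q_j,\qquad S:=C\cap A^{-1}(Q),
\end{equation}
and suppose throughout that $S\neq\emptyset$. For an $L$-Lipschitz continuous and
$\alpha$-strongly monotone $F\colon\mathcal H_1\to\mathcal H_1$, where $L,\alpha>0$,
the \emph{variational inequality} VI($F$, $S$) asks for $x^*\in S$ such that
\begin{equation}\label{eq:VI}
\langle F(x^*),z-x^*\rangle\geq 0\qquad\text{for all } z\in S.
\end{equation}
There is exactly one such point, because $P_S(\id-\lambda F)$ is a strict contraction
for small $\lambda>0$; see \cite[Theorem 46.C]{Zei85}.

The metric projection $P_S$ is seldom computable. The \emph{outer approximation
method}, which goes back to Fukushima \cite{Fuk86} and was developed in
\cite{CGRZ13,GRZ17}, projects onto half-spaces instead. Starting from any
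$u_0\in\mathcal H_1$, it generates
\begin{equation}\label{eq:method}
u_{k+1}:=R_k\big(u_k-\lambda_kF(u_k)\big),\qquad R_k:=\id+\alpha_k(P_{H_k}-\id),
\end{equation}
where $\lambda_k\geq0$, $\alpha_k\in[\varepsilon,2-\varepsilon]$ for a fixed
$\varepsilon>0$, and
\begin{equation}\label{eq:Hk}
H_k:=\{z\in\mathcal H_1\colon\langle u_k-T_k(u_k),z-T_k(u_k)\rangle\leq0\}
\end{equation}
for suitable operators $T_k\colon\mathcal H_1\to\mathcal H_1$.

For the set \eqref{eq:S}, Cegielski, Gibali, Reich and Zalas \cite{CGRZ19} introduced
product, simultaneous and alternating operators $T_k$, modelled on the $CQ$-method of
Byrne \cite{Byr02} and on its extrapolated form \cite{LMWX12}. Their main result
\cite[Theorem 3.1]{CGRZ19}, which is Theorem~\ref{th:main} below, says that under
certain regularity assumptions $\lambda_k\to0$ implies $d(u_k,S)\to0$, and that
$u_k\to x^*$ if also $\sum_k\lambda_k=\infty$.

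The proof in \cite{CGRZ19} checks, for each of the three constructions in turn, the
hypothesis of \cite[Theorem 3.1]{GRZ17}. That theorem is obtained by a change of
variables from a result on the hybrid steepest descent method
\cite[Theorem 2.17 and Lemma 3.2]{GRZ17}, which rests on
\cite[Lemma 9 and Theorem 12]{CZ13}. The verification itself draws on results about
products and convex combinations of operators \cite{Ceg12,CZ14} and about the
Landweber transform \cite{CM16,CRZ19}.

Our contribution is a direct proof which uses none of these results. It is short for
three reasons. First, we measure an iteration by the inner product
\[
g_k:=\langle T_k(u_k)-u_k,\,P_S(u_k)-u_k\rangle
\]
rather than by $\|T_k(u_k)-u_k\|$. The computation which shows that $S\subseteq H_k$
also shows that $g_k$ dominates every squared residual, and $g_k$ is the term which
appears when $d(u_{k+1},S)^2$ is estimated by expanding a square. Second, we look at
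the times at which $d(u_k,S)$ is close to its upper limit. The distance cannot have
dropped appreciably in the steps just before such a time, so $g_k$ is small in all of
them at once. This takes care of intermittent controls. Third, the alternating method
is a product method in which one factor is always the identity, so it needs no
analysis of its own.

Several ingredients are borrowed. Proving feasibility first and optimality afterwards
is the plan of \cite{Fuk86,YO04,CZ13}, and the comparison of $u_{k+1}$ with $R_k(u_k)$
occurs in the proof of \cite[Lemma 4.3]{CGRZ13}. Descent inequalities with vanishing
errors are usually handled by a lemma on real sequences, such as
\cite[Lemma 1]{YO04}, Maing\'e's lemma \cite{Mai08} or the recent
\cite[Lemma 3.1]{BBGS26}. The last of these, a one-step statement proved by studying
upcrossings, is the closest to our upper limit argument. Further sources are indicated
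where they are relevant.

Section~\ref{sec:prelim} contains the definitions and three elementary observations.
The theorem is stated and proved in Section~\ref{sec:main}.

\section{Preliminaries}\label{sec:prelim}

Apart from the solvability of \eqref{eq:VI}, we take for granted only the open mapping
theorem and two textbook properties of the metric projection onto a nonempty closed
convex subset $D$ of a real Hilbert space $\mathcal H$; see \cite{BC17}. Namely,
$p=P_D(x)$ if and only if $p\in D$ and $\langle x-p,z-p\rangle\leq0$ for all $z\in D$,
and $\id+t(P_D-\id)$ is nonexpansive for $t\in[0,2]$. Applied to $D=H_k$, they show
that $R_k$ is nonexpansive, fixes every point of $H_k$ and satisfies
\begin{equation}\label{eq:Rk}
R_k(u_k)=u_k+\alpha_k\big(T_k(u_k)-u_k\big).
\end{equation}
The range of $A$ is denoted by $\mathcal R(A)$. A limit \emph{along} an infinite set
$K$ of nonnegative integers is a limit as $k\to\infty$, $k\in K$.

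\subsection{Quasi-Nonexpansive Operators}

\begin{definition}
Let $\rho\geq0$. An operator $U\colon\mathcal H\to\mathcal H$ with a nonempty fixed
point set $\fix U$ is \emph{$\rho$-strongly quasi-nonexpansive} ($\rho$-SQNE) if
$\|U(x)-z\|^2\leq\|x-z\|^2-\rho\|U(x)-x\|^2$ whenever $x\in\mathcal H$ and
$z\in\fix U$. After the left-hand side is expanded, this inequality reads
\begin{equation}\label{eq:SQNE}
2\langle U(x)-x,z-x\rangle\geq(1+\rho)\|U(x)-x\|^2.
\end{equation}
\end{definition}

\subsection{Landweber Transform}

\begin{definition}\label{def:Land}
Let $V\colon\mathcal H_2\to\mathcal H_2$ be $\rho$-SQNE with
$\mathcal R(A)\cap\fix V\neq\emptyset$. For $x\in\mathcal H_1$, write $w:=V(Ax)-Ax$
and put $\tau(x):=\|A\|^2\|w\|^2/\|A^*w\|^2$ if $w\neq0$, and $\tau(x):=1$ if $w=0$.
An \emph{extrapolation functional} for $V$ is a function $\sigma$ on $\mathcal H_1$
with $1\leq\sigma\leq\tau$. The corresponding \emph{extrapolated Landweber operator} is
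\[
\mathcal L_\sigma\{V\}(x):=x+\frac{\sigma(x)}{\|A\|^2}A^*w.
\]
\end{definition}

If $Az\in\fix V$, then \eqref{eq:SQNE} gives
\begin{equation}\label{eq:adjoint}
2\langle A^*w,z-x\rangle=2\langle w,Az-Ax\rangle\geq(1+\rho)\|w\|^2.
\end{equation}
In particular, $A^*w\neq0$ when $w\neq0$, so that $\tau$ is well defined. The next
lemma is all that we need of the theory in \cite{CM16,CRZ19}.

\begin{lemma}\label{lem:Land}
In the setting of Definition~\ref{def:Land}, let $Az\in\fix V$,
$b:=\mathcal L_\sigma\{V\}(x)-x$ and $r:=\sqrt{\sigma(x)}\,\|w\|/\|A\|$. Then
\[
\|w\|\leq\|A\|\,r,\qquad \|b\|\leq r\qquad\text{and}\qquad
2\langle b,z-x\rangle\geq(1+\rho)r^2.
\]
\end{lemma}

\begin{proof}
The first inequality holds because $\sigma(x)\geq1$, and the second because
$\|b\|^2=r^2\sigma(x)/\tau(x)$. The third is \eqref{eq:adjoint} multiplied by
$\sigma(x)/\|A\|^2$.
\end{proof}

\subsection{Regular Sets}

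\begin{definition}
A finite family of closed convex sets $D_l\subseteq\mathcal H$ with intersection
$D\neq\emptyset$ is \emph{boundedly regular} if $d(x_k,D)\to0$ for every bounded
sequence $\{x_k\}$ such that $d(x_k,D_l)\to0$ for each $l$.
\end{definition}

The following observation is Step 4 of the proof in \cite{CGRZ19}; see also
\cite[Lemma 4.4]{CRZ19}.

\begin{lemma}\label{lem:sets}
Let $\mathcal R(A)$ be closed, and let the families $\{A^{-1}(Q),C_1,\ldots,C_m\}$ and
$\{\mathcal R(A),Q_1,\ldots,Q_n\}$ be boundedly regular. If $\{x_k\}$ is bounded,
$d(x_k,C_i)\to0$ for all $i\in I$ and $d(Ax_k,Q_j)\to0$ for all $j\in J$, then
$d(x_k,S)\to0$.
\end{lemma}

\begin{proof}
The regularity of the second family provides $q_k\in\mathcal R(A)\cap Q$ with
$q_k-Ax_k\to0$. By the open mapping theorem for
$A\colon\mathcal H_1\to\mathcal R(A)$, we can write $q_k-Ax_k=A\xi_k$ with
$\xi_k\to0$. Since $x_k+\xi_k\in A^{-1}(Q)$, we get $d(x_k,A^{-1}(Q))\to0$. Now use
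the regularity of the first family.
\end{proof}

\subsection{Regular Operators}

\begin{definition}\label{def:reg}
A \emph{control} is a sequence of sets $I_k\subseteq I$. It is \emph{$s$-intermittent}
if any $s$ consecutive terms cover $I$. A sequence of operators $\mathcal U_k$ with
$C\subseteq\fix\mathcal U_k$ is \emph{regular for $\{C_i\}_{i\in I}$ with control
$\{I_k\}$} if every bounded sequence $\{x_k\}$ satisfies
\begin{equation}\label{eq:reg}
\|\mathcal U_k(x_k)-x_k\|\to0\quad\Longrightarrow\quad\max_{i\in I_k}d(x_k,C_i)\to0.
\end{equation}
We allow $I_k=\emptyset$, in which case the maximum is $0$. The same terms are used in
$\mathcal H_2$ for the family $\{Q_j\}_{j\in J}$.
\end{definition}

\begin{remark}\label{rem:along}
As noted in Step 2 of the proof in \cite{CGRZ19}, implication \eqref{eq:reg} then
holds along any infinite set $K$, for any bounded $\{x_k\}_{k\in K}$. To see this, let
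$x_k$ be one and the same point of $C$ for all $k\notin K$.
\end{remark}

\section{Main Result}\label{sec:main}

\begin{theorem}[{\cite[Theorem 3.1]{CGRZ19}}]\label{th:main}
Let $S\neq\emptyset$ be given by \eqref{eq:S} and let $F$ be $L$-Lipschitz continuous
and $\alpha$-strongly monotone. For $k\geq0$, let
$\mathcal U_k\colon\mathcal H_1\to\mathcal H_1$ be $\beta_k$-SQNE and let
$\mathcal V_k\colon\mathcal H_2\to\mathcal H_2$ be $\gamma_k$-SQNE, where
\[
C\subseteq\fix\mathcal U_k,\qquad Q\subseteq\fix\mathcal V_k,\qquad
\beta:=\inf_k\beta_k>0,\qquad\gamma:=\inf_k\gamma_k>0.
\]
Let $\sigma_k$ be an extrapolation functional for $\mathcal V_k$ and write
$\mathcal L_k:=\mathcal L_{\sigma_k}\{\mathcal V_k\}$. Generate $\{u_k\}$ by
\eqref{eq:method}--\eqref{eq:Hk}, with operators $T_k$ of one of three types:
\begin{enumerate}[(i)]
\item product operators,
\[
T_k:=\id+\frac{1+\rho_k}{2}(\mathcal U_k\mathcal L_k-\id),\qquad
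0\leq\rho_k\leq\Big(\frac1{\beta_k}+\frac1{\gamma_k}\Big)^{-1};
\]
\item simultaneous operators, with $0<\eta\leq\eta_k\leq1-\eta$,
\[
T_k:=\id+\frac{1+\rho_k}{2}\big(\eta_k\mathcal U_k+(1-\eta_k)\mathcal L_k-\id\big),
\qquad
0\leq\rho_k\leq\Big(\frac{\eta_k}{1+\beta_k}+\frac{1-\eta_k}{1+\gamma_k}\Big)^{-1}-1;
\]
\item alternating operators,
\[
T_{2k}:=\id+\frac{1+\beta_k}{2}(\mathcal U_k-\id),\qquad
T_{2k+1}:=\id+\frac{1+\gamma_k}{2}(\mathcal L_k-\id).
\]
\end{enumerate}
Suppose that
\begin{enumerate}[(a)]
\item $\{\mathcal U_k\}$ is regular for $\{C_i\}_{i\in I}$ with control $\{I_k\}$,
$\{\mathcal V_k\}$ is regular for $\{Q_j\}_{j\in J}$ with control $\{J_k\}$, and both
controls are $s$-intermittent for some $s\geq1$;
\item $\mathcal R(A)$ is closed, and the families $\{A^{-1}(Q),C_1,\ldots,C_m\}$ and
$\{\mathcal R(A),Q_1,\ldots,Q_n\}$ are boundedly regular;
\item $\lambda_k\to0$.
\end{enumerate}
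Then $d(u_k,S)\to0$. If moreover $\sum_k\lambda_k=\infty$, then $\|u_k-x^*\|\to0$,
where $x^*$ solves VI($F$, $S$).
\end{theorem}

\begin{proof}
In case (i) we prove slightly more: we admit $\beta_k=\infty$ when $\mathcal U_k=\id$,
and $\gamma_k=\infty$ when $\mathcal V_k=\id$, while $\rho_k$ stays finite. Here
$1/\infty:=0$ and $\infty\cdot0:=0$; below, an infinite constant only ever multiplies
a residual which is zero. Since $\mathcal L_1\{\id\}=\id$, case (iii) is then case (i),
with the largest admissible $\rho_k$, for the sequences
\[
(\mathcal U_0,\id,\mathcal U_1,\id,\ldots)\qquad\text{and}\qquad
(\id,\mathcal V_0,\id,\mathcal V_1,\ldots).
\]
These inherit (a), with the $2s$-intermittent controls
$(I_0,\emptyset,I_1,\emptyset,\ldots)$ and $(\emptyset,J_0,\emptyset,J_1,\ldots)$.
Thus only (i) and (ii) have to be considered, and they differ only in Step 1.

\medskip
\textbf{Step 1.} \emph{One inner product bounds all residuals.}
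Let $v_k:=\mathcal L_k(u_k)$ in case (i) and $v_k:=u_k$ in case (ii). The residuals of
the $k$-th iteration are
\[
h_k:=T_k(u_k)-u_k,\quad a_k:=\mathcal U_k(v_k)-v_k,\quad
b_k:=\mathcal L_k(u_k)-u_k,\quad w_k:=\mathcal V_k(Au_k)-Au_k.
\]
Put $r_k:=\sqrt{\sigma_k(u_k)}\,\|w_k\|/\|A\|$ and let $z\in S$. By
Lemma~\ref{lem:Land} and \eqref{eq:SQNE}, we have $\|w_k\|\leq\|A\|r_k$,
$\|b_k\|\leq r_k$ and
\begin{equation}\label{eq:ab}
2\langle a_k,z-v_k\rangle\geq(1+\beta_k)\|a_k\|^2,\qquad
2\langle b_k,z-u_k\rangle\geq(1+\gamma_k)r_k^2.
\end{equation}
Write $h_k=\frac{1+\rho_k}{2}p_k$.

\textbf{Case (i).} Here $p_k=a_k+b_k$ and $v_k=u_k+b_k$. Add the inequalities
\eqref{eq:ab}, add $2\langle a_k,b_k\rangle$ to both sides and use $r_k\geq\|b_k\|$.
This gives
\[
2\langle p_k,z-u_k\rangle\geq\|p_k\|^2+E_k,\qquad\text{where}\quad
E_k:=\beta_k\|a_k\|^2+\gamma_kr_k^2.
\]
By the Cauchy--Schwarz inequality,
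$\|p_k\|^2\leq(\|a_k\|+r_k)^2\leq(\frac1{\beta_k}+\frac1{\gamma_k})E_k$, and so
$E_k\geq\rho_k\|p_k\|^2$.

\textbf{Case (ii).} Here $p_k=\eta_ka_k+(1-\eta_k)b_k$ and $v_k=u_k$. A convex
combination of the inequalities \eqref{eq:ab} gives
\[
2\langle p_k,z-u_k\rangle\geq E_k,\qquad\text{where}\quad
E_k:=\eta_k(1+\beta_k)\|a_k\|^2+(1-\eta_k)(1+\gamma_k)r_k^2.
\]
By the Cauchy--Schwarz inequality,
$\|p_k\|^2\leq(\frac{\eta_k}{1+\beta_k}+\frac{1-\eta_k}{1+\gamma_k})E_k$, and so
$E_k\geq(1+\rho_k)\|p_k\|^2$.

In both cases $2\langle p_k,z-u_k\rangle$ is at least $(1+\rho_k)\|p_k\|^2$ and at
least $E_k$. Multiplying by $\frac{1+\rho_k}{4}\geq\frac14$, we obtain
\begin{equation}\label{eq:key}
\langle h_k,z-u_k\rangle\geq\max\big\{\|h_k\|^2,\ c\,(\|a_k\|^2+r_k^2)\big\}
\qquad\text{for all } z\in S,
\end{equation}
where $c:=\min\{\beta,\gamma,1\}/4$ in case (i) and $c:=\eta/4$ in case (ii). The
inequality $\langle h_k,z-u_k\rangle\geq\|h_k\|^2$ says precisely that $z\in H_k$.
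Hence $R_k$ fixes every point of $S$.

\medskip
\textbf{Step 2.} \emph{The sequence $\{u_k\}$ is bounded.}
Put
\[
z_k:=P_S(u_k),\qquad d_k:=d(u_k,S),\qquad e_k:=\|u_k-x^*\|,\qquad M:=\|F(x^*)\|.
\]
Strong monotonicity and \eqref{eq:VI} with $z=z_k$ yield
\[
\langle F(u_k),u_k-x^*\rangle\geq\alpha e_k^2+\langle F(x^*),u_k-z_k\rangle
\geq\alpha e_k^2-Md_k,
\]
and Lipschitz continuity yields $\|F(u_k)\|^2\leq2L^2e_k^2+2M^2$. Choose $k_0$ such
that $\lambda_k\leq\min\{1,\frac1\alpha,\frac{\alpha}{2L^2}\}$ for $k\geq k_0$. Since
$R_k$ is nonexpansive and fixes $x^*$, for these $k$ we have
\begin{equation}\label{eq:rec}
e_{k+1}^2\leq\|u_k-x^*-\lambda_kF(u_k)\|^2
\leq(1-\alpha\lambda_k)e_k^2+2M\lambda_k(d_k+M\lambda_k).
\end{equation}
Take $B\geq e_{k_0}$ so large that $2M(B+M)\leq\alpha B^2$. As $d_k\leq e_k$, it
follows from \eqref{eq:rec} by induction that $e_k\leq B$ for all $k\geq k_0$.

\medskip
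\textbf{Step 3.} \emph{We have $d_k\to0$.}
Let $g_k:=\langle h_k,z_k-u_k\rangle$, so that $g_k\geq\|h_k\|^2$ by \eqref{eq:key}.
In view of \eqref{eq:Rk},
\[
\|R_k(u_k)-z_k\|^2=d_k^2-2\alpha_kg_k+\alpha_k^2\|h_k\|^2
\leq d_k^2-\alpha_k(2-\alpha_k)g_k\leq d_k^2-\varepsilon^2g_k.
\]
By Step 2, the sequences $\{d_k\}$ and $\{F(u_k)\}$ are bounded. Since $R_k$ is
nonexpansive,
\begin{equation}\label{eq:pert}
\|u_{k+1}-u_k-\alpha_kh_k\|=\|u_{k+1}-R_k(u_k)\|\leq\lambda_k\|F(u_k)\|\to0.
\end{equation}
Therefore $d_{k+1}^2\leq\|u_{k+1}-z_k\|^2\leq d_k^2-\varepsilon^2g_k+o(1)$. Adding $s$
consecutive inequalities of this form, we get
\begin{equation}\label{eq:descent}
d_{k+s}^2+\varepsilon^2(g_k+\cdots+g_{k+s-1})\leq d_k^2+o(1).
\end{equation}

Let $\delta:=\limsup_kd_k$ and choose an infinite set $N$ along which
$d_{k+s}\to\delta$. The right-hand side of \eqref{eq:descent} has upper limit
$\delta^2$, and all $g_k$ are nonnegative. Consequently,
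\[
d_k\to\delta\quad\text{along } N\qquad\text{and}\qquad
g_k\to0\quad\text{along } K:=N+\{0,\ldots,s-1\}.
\]
By \eqref{eq:key} with $z=z_k$, the quantities $h_k$, $a_k$ and $r_k$ tend to zero
along $K$. Hence so do $w_k$, $b_k$, $v_k-u_k$ and, by \eqref{eq:pert},
$u_{k+1}-u_k$. Assumption (a) and Remark~\ref{rem:along}, applied to the bounded
sequences $\{v_k\}_{k\in K}$ and $\{Au_k\}_{k\in K}$, now show that
\[
\mu_k:=\max_{i\in I_k}d(u_k,C_i)+\max_{j\in J_k}d(Au_k,Q_j)\to0\quad\text{along } K.
\]
Every $i\in I$ lies in some $I_l$, and every $j\in J$ in some $J_l$, with
$k\leq l<k+s$. By the triangle inequality,
\[
d(u_k,C_i)\leq\sum_{l=k}^{k+s-1}\big(\mu_l+\|u_{l+1}-u_l\|\big),\qquad
d(Au_k,Q_j)\leq\sum_{l=k}^{k+s-1}\big(\mu_l+\|A\|\,\|u_{l+1}-u_l\|\big).
\]
Both sums tend to zero along $N$. By (b) and Lemma~\ref{lem:sets}, $d_k\to0$ along
$N$. Thus $\delta=0$, which is the first assertion.

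\medskip
\textbf{Step 4.} \emph{If $\sum_k\lambda_k=\infty$, then $e_k\to0$.}
Let $\theta>0$. By Step 3, there is $k_1\geq k_0$ such that
$2M(d_k+M\lambda_k)\leq\alpha\theta$ for $k\geq k_1$. For these $k$, inequality
\eqref{eq:rec} and induction give
\[
e_{k+1}^2-\theta\leq(1-\alpha\lambda_k)(e_k^2-\theta)
\leq B^2\prod_{l=k_1}^{k}(1-\alpha\lambda_l)
\leq B^2\exp\Big(-\alpha\sum_{l=k_1}^{k}\lambda_l\Big)\to0.
\]
Hence $\limsup_ke_k^2\leq\theta$ for every $\theta>0$, and the second assertion
follows.
\end{proof}

\begin{remark}
Step 1 is a two-operator form of the computations behind
\cite[Theorems 2.1.48 and 2.1.50]{Ceg12} and \cite[Propositions 4.5 and 4.6]{CZ14}.
The estimates which \cite{CGRZ19} takes from \cite{CZ14,CRZ19} have a product of two
norms in place of the inner product in \eqref{eq:key}. Chaining them produces fourth
powers of the residuals and constants which depend on the orbit. Keeping the inner
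product avoids both. Step 4 is the usual argument for recursions of the form
\eqref{eq:rec}; compare \cite[Lemma 2.5]{Xu02}.
\end{remark}

\begin{remark}
The companion result \cite[Theorem 3.7]{CGRZ19} concerns $S=C$ and cutters (that is,
$1$-SQNE operators) $T_k$ with $S\subseteq\fix T_k$. It is contained in case (i) as
proved above: take $n=1$, $Q_1=\mathcal H_2=\mathcal H_1$, $A=\mathcal V_k=\id$,
$J_k=\{1\}$, $\mathcal U_k=T_k$, $\beta_k=\rho_k=1$ and $\gamma_k=\infty$.
\end{remark}

\end{document}
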